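# Limits of Frobenius-norm inclusion intervals for Pareto Z-eigenvalues of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Wang, Wang and Hou enclosed the Pareto Z-eigenvalues of a tensor by majorizing its form on the nonnegative orthant and taking the Frobenius norm of the majorant. We study how far the best choice of majorants can shorten their interval, for symmetric tensors of fixed order $m\ge3$ and dimension $n$. The largest gain is $n^{(m-1)/4}$, up to logarithmic factors. For nonnegative tensors it lies between $n^{(2m-3)/8}$ and $n^{(2m-3)/8+1/(16m-8)}$, again up to logarithmic factors, and for even $m$ the lower exponent can be strictly increased. As an application, the latter bounds also hold for the largest ratio between the Frobenius norms of the negative and positive parts of a symmetric copositive tensor.

**MSC:** 15A18; 15A69; 90C33; 05C65

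**Keywords:** Pareto Z-eigenvalues; Inclusion intervals; Copositive tensors; Frobenius norm; Random hypergraphs

## 1 Introduction

Fix $m\ge3$, and let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb S^{[m,n]}$, write $\mathcal Ax^m$ for the associated form and $\mathcal Ax^{m-1}$ for $1/m$ times its gradient. A real number $\lambda$ is a *Pareto Z-eigenvalue* of $\mathcal A$ if some $x$ satisfies
$$0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^\top x=1 .$$
In that case $\lambda=\mathcal Ax^m$. The set of these numbers is denoted by $\sigma(\mathcal A)$.

The notion goes back to Song and Qi [1], and we use the sign convention of Yang, Wang, Wang and Hou [2]. The latter authors gave several inclusion sets based on row sums, which were recently refined in [3]. They also proved [2, Theorem 1] that
$$\sigma(\mathcal A)\subseteq\Psi(\mathcal A):=\big[-\|[\mathcal A]_-\|_F,\ \|[\mathcal A]_+\|_F\big],$$
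where $[\mathcal A]_\pm\ge0$ are the entrywise positive and negative parts. (Their statement also includes the bound $n^{m/2}\max|a_{i_1\cdots i_m}|$, which is never below $\|\mathcal A\|_F$.) The proof combines $\mathcal Ax^m\le[\mathcal A]_+x^m$ for $x\ge0$ with the Cauchy–Schwarz inequality. The following definition describes the best interval that this argument can give.

**Definition 1** A tensor $\mathcal D\in\mathbb S^{[m,n]}$ is *copositive* if $\mathcal Dx^m\ge0$ for all $x\ge0$, and *strictly copositive* if equality holds only at $x=0$. A tensor $\mathcal B\in\mathbb S^{[m,n]}$ is a *majorant* of $\mathcal A$ if $\mathcal B-\mathcal A$ is copositive. Put
$$\beta(\mathcal A)=\min\{\|\mathcal B\|_F:\mathcal B\text{ is a majorant of }\mathcal A\},\qquad \Gamma(\mathcal A)=[-\beta(-\mathcal A),\beta(\mathcal A)].$$
Let $\tau_m(n)$ be the supremum of the length ratio $|\Psi(\mathcal A)|/|\Gamma(\mathcal A)|$ over nonzero $\mathcal A\in\mathbb S^{[m,n]}$. Let $\kappa_m(n)$ be the same supremum over entrywise nonnegative $\mathcal A$.

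We prove that
$$n^{\frac{m-1}4}\lesssim\tau_m(n)\le Cn^{\frac{m-1}4},\tag{1}$$
$$n^{\frac{2m-3}8+\varepsilon_m}\lesssim\kappa_m(n)\lesssim n^{\frac{2m-3}8+\frac1{16m-8}}.\tag{2}$$
Here $\lesssim$ hides logarithmic factors, $\varepsilon_m=0$ for odd $m$, and $\varepsilon_m>0$ for even $m$. Thus (1) determines the exponent of $\tau_m$. The exponents in (2) differ by at most $1/40$, and their difference tends to zero as $m$ grows. The upper bounds limit the majorant method, however much computation is spent on it. They do not limit other methods, and we do not claim that $\Gamma$ is easy to compute.

Two lines of earlier work are closest. First, the Frobenius norm exceeds the spectral norm by a factor of at most $n^{(m-1)/2}$, and at most $n^{m/4}$ for nonnegative tensors. Both orders are attained by symmetric tensors; see Kozhasov and Tonelli-Cueto [4] and Cao, He, Li and Wang [5]. These bounds give $\tau_m(n)\le Cn^{(m-1)/2}$, by polarization, and $\kappa_m(n)\le n^{m/4}$. So (1) says that majorants can recover the square root of the worst-case loss, and no more. Second, Goldberg and Shaked-Monderer [6], answering a question of Hiriart-Urruty and Seeger [7], used generalized quadrangles to show that two copositive matrices can be almost opposite. In our notation, their matrices give $\kappa_2(n)\ge n^{1/8}/C$. We know of no estimates for $m\ge3$ beyond the consequences of these works.

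Section 2 contains the upper bounds and Sect. 3 the constructions. Section 4 applies them to copositivity.

We close this section with notation. The letter $C$ denotes positive constants depending only on $m$, and $f\lesssim g$ means $f\le C(\log 2n)^Cg$. Set $N=\{1,\dots,n\}$. The coordinates of a vector $x$ are written $x(i)$, the coordinate vectors $\mathbf e_i$, and the indicator vector of a set $U$ is $1_U$. For a tuple $g\in N^m$ and $S\subseteq\{1,\dots,m\}$, let $g_S=(g_j)_{j\in S}$. Finally,
$$\mathcal A(x_1,\dots,x_m)=\sum_{g\in N^m}a_g\,x_1(g_1)\cdots x_m(g_m).$$

## 2 Pareto Z-eigenvalue inclusion intervals from majorants

We begin with three classical inequalities. We then compare $\Gamma$ with $\Psi$ in both directions.

**Lemma 1**

(i) (Rosenthal [8]) *Independent nonnegative random variables satisfy*
$$\mathbb E\Big(\sum\xi_i\Big)^m\le C\Big(\Big(\sum\mathbb E\xi_i\Big)^m+\sum\mathbb E\xi_i^m\Big).$$

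(ii) (Multilinear Khintchine inequality; see [9]) *If $T$ is a $k$-linear form and $z_1,\dots,z_k$ are independent uniform sign vectors, then $\mathbb E|T(z_1,\dots,z_k)|\ge3^{-k/2}\|T\|_F$.*

(iii) (McDiarmid [10]) *Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\mathbb P(|F-\mathbb EF|\ge u)\le2\exp(-2u^2/\sum c_i^2)$.*

**Theorem 1** *For $\mathcal A\in\mathbb S^{[m,n]}$, we have $\sigma(\mathcal A)\subseteq\Gamma(\mathcal A)\subseteq\Psi(\mathcal A)$.*

*Proof* This is the argument of [2]. If $x\ge0$ is a unit vector and $\mathcal B$ is a majorant of $\pm\mathcal A$, then $\pm\mathcal Ax^m\le\mathcal Bx^m\le\|\mathcal B\|_F$. Moreover, $[\mathcal A]_\pm$ is a majorant of $\pm\mathcal A$. □

*Example 1* Let $\mathcal Ax^3=6uvw$ for $x=(u,v,w)$. Then $\Psi(\mathcal A)=[0,\sqrt6]$. The majorant $\frac29(u+v+w)^3$ has Frobenius norm $2/\sqrt3$, which is the Pareto Z-eigenvalue at $(1,1,1)/\sqrt3$. Hence $\Gamma(\mathcal A)=[0,2/\sqrt3]$.

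To bound $|\Gamma(\mathcal A)|$ from below, we test all majorants on the same random vectors. For a nonnegative random vector $x$ with finitely many values, put
$$\|x\|_*=\|\mathbb E\,x^{\otimes m}\|_F^{1/m}.$$
This equals $\|x\|_2$ when $x$ is constant. For independent $x$ and $y$,
$$\mathbb E(x^\top y)^m=\langle\mathbb Ex^{\otimes m},\mathbb Ey^{\otimes m}\rangle\le\|x\|_*^m\|y\|_*^m,\tag{3}$$
with equality if they have the same distribution.

**Lemma 2** *The following hold for jointly distributed nonnegative random vectors with finitely many values.*

(i) $\|x+y\|_*\le\|x\|_*+\|y\|_*$.

(ii) *If $x=\sum y_i$ and the $y_i$ are conditionally independent given $Y$, then*
$$\|x\|_*\le C\Big(\|\mathbb E[x\mid Y]\|_*+\Big\|\sum\mathbb Ey_i^{\otimes m}\Big\|_F^{1/m}\Big).$$

(iii) *For $\mathcal A\in\mathbb S^{[m,n]}$, with $|z_j|\le x_j$ understood entrywise,*
$$\mathbb E\max_{|z_j|\le x_j}|\mathcal A(z_1,\dots,z_m)|\le C\,|\Gamma(\mathcal A)|\prod_{j=1}^m\|x_j\|_*.$$

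*Proof* Primes denote independent copies.

(i) The number $\|x+y\|_*^2$ is the $L^m$ norm of $(x+y)^\top(x'+y')$. Expand this product, then use Minkowski's inequality and (3).

(ii) Apply Lemma 1(i) to $\xi_i=y_i^\top x'$, conditionally on $Y$ and $x'$. Taking expectations and using the Cauchy–Schwarz inequality as in (3) gives
$$\|x\|_*^{2m}\le C\Big(\|\mathbb E[x\mid Y]\|_*^m+\Big\|\sum\mathbb Ey_i^{\otimes m}\Big\|_F\Big)\|x\|_*^m .$$

(iii) Let $\mathcal P$ be the sum of the entrywise absolute values of optimal majorants of $\mathcal A$ and $-\mathcal A$. Then $\mathcal P\ge0$, $\|\mathcal P\|_F\le|\Gamma(\mathcal A)|$, and $|\mathcal Ay^m|\le\mathcal Py^m$ for $y\ge0$. Put $x=\sum x_j$. The polarization identity
$$m!\,\mathcal A(y_1,\dots,y_m)=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\mathcal A\Big(\sum_{j\in S}y_j\Big)^m$$
gives $|\mathcal A(y_1,\dots,y_m)|\le C\,\mathcal Px^m$ whenever $0\le y_j\le x_j$. Splitting each $z_j$ into its positive and negative parts shows that the maximum in (iii) is also at most $C\,\mathcal Px^m$. By homogeneity we may assume that all $\|x_j\|_*=1$. Then (i) gives $\mathbb E\,\mathcal Px^m\le\|\mathcal P\|_F\|x\|_*^m\le m^m|\Gamma(\mathcal A)|$. □

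The first application plants entries of $\mathcal A$ in random sets of size about $\sqrt n$. Step (4) below is a standard size-biasing argument; compare the use of planting in [11].

**Theorem 2** *Every $\mathcal A\in\mathbb S^{[m,n]}$ satisfies $|\Psi(\mathcal A)|\le Cn^{(m-1)/4}|\Gamma(\mathcal A)|$.*

*Proof* Assume $\|\mathcal A\|_F=1$, so that $|\Psi(\mathcal A)|\le\sqrt2$. Put $p_i=\sum_{g:\,g_j=i}a_g^2$, which by symmetry does not depend on $j$. Call $g$ *good* if $a_g\ne0$ and $p_{g_m}=\max_jp_{g_j}$. By symmetry again, $\sum_{g\text{ good}}a_g^2\ge1/m$.

Independently for each $i$, select at most one good tuple with $g_m=i$, taking $g$ with probability $a_g^2/\sqrt{p_i}$. These probabilities sum to at most $\sqrt{p_i}\le1$. Independently of this, form $W_1,\dots,W_{m-1}\subseteq N$ by putting each element in each set independently with probability $\rho=n^{-1/2}$. Let $W_m=\emptyset$ and
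$$x_j=1_{W_j}+\sum_{g\text{ selected}}\mathbf e_{g_j}.$$
The definition of a good tuple gives $\mathbb Ex_j(i)\le\rho+\sqrt{p_i}$, so $\|\mathbb Ex_j\|_2\le2$. Each $x_j$ is a sum of independent vectors $y$ with values in $\{0,\mathbf e_1,\dots,\mathbf e_n\}$. The tensor $\sum\mathbb Ey^{\otimes m}$ is therefore diagonal, with diagonal $\mathbb Ex_j$. Lemma 2(ii) yields $\|x_j\|_*\le C$.

Let $E_g$ be the event that $g_j\in W_j$ for all $j<m$, and set
$$Z_i=\sum_{g:\,g_m=i}a_g^21_{E_g},\qquad u_i=\frac{p_i\rho^{m-1}}{2m}.$$
Then
$$\sum_ga_g^2\,\mathbb P(Z_{g_m}<u_{g_m}\mid E_g)=\rho^{1-m}\sum_i\mathbb E\big[Z_i1_{\{Z_i<u_i\}}\big]\le\frac1{2m}.\tag{4}$$

Let $U_j$ be the support of $x_j$. Choose random signs on $U_1,\dots,U_{m-1}$ and then optimal signs on $U_m$. Lemma 1(ii) gives
$$\max_{|z_j|\le x_j}|\mathcal A(z_1,\dots,z_m)|\ge\frac1C\sum_{i\in U_m}\Big(\sum_{g\in U_1\times\dots\times U_{m-1}\times\{i\}}a_g^2\Big)^{1/2}.$$
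If $g$ is selected, then $U_j\supseteq W_j\cup\{g_j\}$. The sets $W_j\cup\{g_j\}$, $j<m$, are distributed as the sets $W_j$ conditioned on $E_g$. Hence Lemma 2(iii) and (4) imply
$$C|\Gamma(\mathcal A)|\ge\sum_{g\text{ good}}\frac{a_g^2}{\sqrt{p_{g_m}}}\,\mathbb E\big[Z_{g_m}^{1/2}\mid E_g\big]\ge\Big(\frac1m-\frac1{2m}\Big)\Big(\frac{\rho^{m-1}}{2m}\Big)^{1/2}.$$
The right side is a constant multiple of $n^{-(m-1)/4}$. □

For nonnegative $\mathcal A$, we have $|\Psi(\mathcal A)|=\|\mathcal A\|_F$ and $|\Gamma(\mathcal A)|=\beta(\mathcal A)$. There is no cancellation in this case, and a random tree of entries gives a stronger test.

**Theorem 3** *Every nonnegative $\mathcal A\in\mathbb S^{[m,n]}$ satisfies*
$$\|\mathcal A\|_F\lesssim n^{\frac{(m-1)^2}{4m-2}}\beta(\mathcal A)=n^{\frac{2m-3}8+\frac1{16m-8}}\beta(\mathcal A).$$

*Proof* We may assume $\mathcal A\neq0$ and $\beta(\mathcal A)=1$.

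*Step 1: an almost regular set of entries.* Entries smaller than $\frac12n^{-m/2}\|\mathcal A\|_F$ contribute at most a quarter of $\|\mathcal A\|_F^2$. The others lie in at most $C\log2n$ dyadic ranges. So there are $h>0$ and $H\subseteq N^m$ such that $a_g\ge h$ on $H$ and $\|\mathcal A\|_F^2\lesssim h^2|H|$.

We regularize $H$ in a standard way (compare [12]). Let $\deg_H(g_S)$ count the tuples of $H$ that agree with $g$ on $S$. Classify $g\in H$ by the powers of two $d_S$, $S\subseteq\{1,\dots,m\}$, for which $d_S/2<\deg_H(g_S)\le d_S$. There are $L\lesssim1$ classes. Take a largest one. It has at most $2|H|/d_S$ distinct projections $g_S$.

As long as some projection $g_S$ is shared by fewer than $d_S/(2^{m+2}L)$ remaining tuples of this class, delete those tuples. At most $|H|/(2L)$ tuples are deleted. The remaining set $G$ satisfies
$$\|\mathcal A\|_F^2\lesssim h^2|G|,\qquad d_S\lesssim\deg_G(g_S)\le d_S\quad(g\in G).\tag{5}$$

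Let $X=(X_1,\dots,X_m)$ be uniform on $G$. For $j\notin S$, let $1/D(j|S)$ be the largest value of
$$\mathbb P(X_j=g_j\mid X_S=g_S)=\frac{\deg_G(g_{S\cup\{j\}})}{\deg_G(g_S)},\qquad g\in G.$$
Then $D(j|S)\ge1$, and $D(j|S)$ does not increase when $S$ grows. By (5), it equals $d_S/d_{S\cup\{j\}}$ up to logarithmic factors.

Write $D_{j,l}=D(j|\{1,\dots,l\})$ for $0\le l<j$. Since $\mathcal A$ is symmetric, we may order the positions greedily so that $D_{l+1,l}\le D_{j,l}$ for all $j>l$. Put $n_j=D_{j,0}$ and $\nu=(n_1\cdots n_m)^{1/m}$. Then $n_1\le\nu\le n$, and telescoping gives
$$\prod_{l=1}^{m-1}D_{l+1,l}\gtrsim\frac{|G|}{n_1}\ge\frac{|G|}\nu.\tag{6}$$

*Step 2: constant test vectors.* By (5), the number of values of $X_j$ is $\lesssim n_j$. As in [5, Lemma 3.2], we bound the total mass by testing on indicator vectors. Lemma 2(iii), applied to the indicators of these sets of values, gives
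$$h|G|\lesssim\nu^{m/2}.\tag{7}$$

*Step 3: a random tree.* Let $r_{j,l}$ be the largest power of two not exceeding $D_{j,l}^{1/2}$. Define $w_m=1$ and
$$w_l=\min_{j>l}w_jr_{j,l}\qquad(l=m-1,\dots,0).$$
Since $r_{l,l-1}\ge1$ and $r_{j,l-1}\ge r_{j,l}$ for $j>l$, we have $w_{l-1}\ge w_l$. Thus $b_l=w_{l-1}/w_l$ is a positive integer. With $s_l=b_1\cdots b_l=w_0/w_l$, we obtain
$$\frac{s_j}{s_l}\le D_{j,l}^{1/2}\quad(l<j),\qquad w_l\ge\frac12D_{l+1,l}^{1/2}\quad(l<m).\tag{8}$$

Build a tree of depth $m$ whose root is labelled by the empty tuple. A node at level $l-1$ has $b_l$ children. Their labels are obtained by appending independent samples of $X_l$, conditioned on $(X_1,\dots,X_{l-1})$ being the label of the parent. Let $x_j$ be the sum, over all nodes at level $j$, of $\mathbf e_i$, where $i$ is the last index of the node's label. Each of the $s_m$ leaves has its label in $G$ and contributes a separate term to the multilinear expansion. Therefore
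$$\mathcal A(x_1,\dots,x_m)\ge hs_m.\tag{9}$$

Fix $j$. For $0\le l\le j$, put $y_l=\mathbb E[\mathbf e_{X_j}\mid X_1,\dots,X_l]$, and let $D_{j,j}=1$. The vector $y_l$ is a probability vector with entries at most $1/D_{j,l}$, and its mean has entries at most $1/n_j$. Hence
$$\|y_l\|_*^{2m}=\mathbb E(y_l^\top y_l')^m\le D_{j,l}^{1-m}\,\mathbb E\,y_l^\top y_l'\le D_{j,l}^{1-m}n_j^{-1}.\tag{10}$$
Let $z_l$ be the contribution to $x_j$ of the subtree at one fixed node of level $l$. Then $z_0=x_j$, and $z_j$ is distributed as $y_j$. Conditioning on the label of this node in Lemma 2(ii) gives
$$\|z_l\|_*\le C\Big(\frac{s_j}{s_l}\|y_l\|_*+b_{l+1}^{1/m}\|z_{l+1}\|_*\Big)\qquad(l<j).$$
Iterating, and then using (8) and (10), we find
$$\|x_j\|_*\le Cs_j^{1/m}\sum_{l=0}^j\Big(\frac{s_j}{s_l}\Big)^{1-1/m}\|y_l\|_*\le Cs_j^{1/m}n_j^{-1/(2m)}.$$
Since $s_j/s_m=1/w_j$, Lemma 2(iii) and (9) give $h\le C\nu^{-1/2}(w_1\cdots w_{m-1})^{-1/m}$. By (6) and (8), it follows that
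$$h^{2m}|G|\lesssim\nu^{1-m}.\tag{11}$$

Finally, (5), (7) and (11) yield
$$\|\mathcal A\|_F^2\lesssim h^2|G|=(h|G|)^{\frac{2m-2}{2m-1}}(h^{2m}|G|)^{\frac1{2m-1}}\lesssim\nu^{\frac{(m-1)^2}{2m-1}}\le n^{\frac{(m-1)^2}{2m-1}}.\qquad\square$$

## 3 Constructing tensors with short inclusion intervals

All the examples in this section use one explicit family of majorants. For an integer $1\le q\le n$ and $x\in\mathbb R^n_+$, define
$$\Lambda_q(x)=n^{-1/2}q^{\frac{m-1}{2m}}\Bigg(\sum_{c=1}^q\Big(\sum_{i\equiv c\ (\mathrm{mod}\ q)}x(i)\Big)^m\Bigg)^{1/m}.$$
The form $\Lambda_q^m$ comes from a symmetric tensor with at most $q(2n/q)^m$ nonzero entries, all equal to $n^{-m/2}q^{(m-1)/2}$. This tensor has Frobenius norm at most $2^{m/2}$. In particular, $\Lambda_q(x)\le\sqrt2\|x\|_2$.

Given $q\le\sqrt n$, put $\Lambda=\Lambda_1+\Lambda_q+\Lambda_n$. This function is homogeneous and nondecreasing in each coordinate. A nonempty set $U\subseteq N$ is *small* if $|U|\le\sqrt n$. A *small box* is a product $U_1\times\dots\times U_m$ of small sets. For such a box, write $s_j=|U_j|$ and $v=\prod_j(s_j/\sqrt n)\le1$. Since $\Lambda_n(1_U)=(|U|/\sqrt n)^{1/m}$,
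$$\prod_j\Lambda(1_{U_j})\ge v^{1/m}.\tag{12}$$

The next lemma passes from sets to vectors, in the spirit of Kahn and Szemerédi [13]. It then symmetrizes as in [5, Sect. 2.2].

**Lemma 3** *Let $T$ be a nonzero $m$-linear form on $\mathbb R^n$, and let $q\le\sqrt n$. Suppose that every small box satisfies*
$$|T(1_{U_1},\dots,1_{U_m})|\le M\prod_j\Lambda(1_{U_j}).\tag{13}$$
*Define $\mathcal A\in\mathbb S^{[m,mn]}$ by $\mathcal Ax^m=T(x_1,\dots,x_m)$ for $x=(x_1,\dots,x_m)\in\mathbb R^{mn}$. Then*
$$|\Psi(\mathcal A)|/|\Gamma(\mathcal A)|\gtrsim\|T\|_F/M .$$

*Proof* Let $|U|>\sqrt n$ and $b=\lceil|U|/\lfloor\sqrt n\rfloor\rceil\le4\Lambda_1(1_U)$. List $U$ one residue class modulo $q$ after another, and deal its elements cyclically into $b$ small sets. If $U$ has $u_c$ elements in class $c$, then each piece $U'$ has at most $u_c/b+1$ of them. Thus
$$\Lambda_q(1_{U'})\le\Lambda_q(1_U)/b+n^{-1/2}q^{\frac{m+1}{2m}}\le\Lambda_q(1_U)/b+1 .$$
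Also $\Lambda_1(1_{U'})\le1$ and $\Lambda_n(1_{U'})\le1$. Hence $\sum_{U'}\Lambda(1_{U'})\le\Lambda_q(1_U)+3b\le12\Lambda(1_U)$. By multilinearity, (13) holds for all sets, with $12^mM$ in place of $M$.

Now let $y\ge0$ with $\Lambda(y)=1$. Its entries are at most $\sqrt n$, so $y=\int_0^{\sqrt n}1_{\{y>u\}}\,du$. By monotonicity,
$$\int_0^{\sqrt n}\Lambda(1_{\{y>u\}})\,du\le\int_0^{\sqrt n}\min\{1/u,5\sqrt n\}\,du=1+\log5n .$$
Consequently, for all $x\ge0$,
$$|\mathcal Ax^m|\lesssim M\prod_j\Lambda(x_j)\le CM\sum_j\big(\Lambda_1(x_j)^m+\Lambda_q(x_j)^m+\Lambda_n(x_j)^m\big).$$
The last sum is the form of a symmetric tensor of Frobenius norm at most $C$. Hence $|\Gamma(\mathcal A)|\lesssim M$. On the other hand, $|\Psi(\mathcal A)|\ge\|\mathcal A\|_F=\|T\|_F/\sqrt{m!}$. □

Padding with zeros shows that $\tau_m$ and $\kappa_m$ are nondecreasing. It therefore suffices to construct examples in dimension $mn$ for all large $n$.

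**Theorem 4** *We have $\tau_m(n)\gtrsim n^{(m-1)/4}$.*

*Proof* Take $q=1$, and let $T$ have independent uniform signs as coefficients. There are at most $n^{m\sqrt n}$ small boxes. By Lemma 1(iii), with probability at least $1-2n^{-m\sqrt n}$ all of them satisfy
$$|T(1_{U_1},\dots,1_{U_m})|\le\big(4m\sqrt n\,(\log n)\,s_1\cdots s_m\big)^{1/2}=2\sqrt{m\log n}\;n^{\frac{m+1}4}v^{1/2}.$$
Since $v^{1/2}\le v^{1/m}$, (12) gives (13) with $M\lesssim n^{(m+1)/4}$. Now apply Lemma 3 with $\|T\|_F=n^{m/2}$. □

For nonnegative tensors we use a sparse random hypergraph. When $m$ is even, its densest small boxes have $m/2$ very short sides and $m/2$ long ones. We force each long side into a few residue classes, so that $\Lambda_q$ is large on it. The following host hypergraph achieves this.

**Lemma 4** *Let $m=2k\ge4$, $\theta=1/\big(16k\binom mk\big)$, $q=\lfloor n^\theta\rfloor$ and $\gamma=q^{-k\binom mk}\ge n^{-1/16}$. For large $n$, there is $G\subseteq N^m$ such that:*

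(a) *for each set $S$ of $k$ positions, the projection $g_S$ of a tuple $g\in G$ determines the residues modulo $q$ of its other $k$ coordinates;*

(b) *$G$ has density between $\gamma/2$ and $2\gamma$ in every product set whose sides all have at least $n^{1/4}$ elements.*

*Proof* For each $S$ with $|S|=k$ and each $u\in N^S$, choose independently a uniform list $f_S(u)$ of $k$ residues. Let $G$ consist of those $g$ for which, for every such $S$, the coordinates outside $S$ have residues $f_S(g_S)$. Then (a) holds, and each tuple belongs to $G$ with probability $\gamma$.

Consider a product set with all sides of size $s=\lceil n^{1/4}\rceil$. The density of $G$ in it depends on $\binom mks^k$ of the choices, each of which changes it by at most $s^{-k}$. By Lemma 1(iii), the density differs from $\gamma$ by at least $\gamma/2$ with probability at most
$$2\exp(-\gamma^2s^k/C)\le2\exp(-sn^{1/8}/C),$$
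where we used $k\ge2$. There are at most $n^{ms}$ such product sets, so some $G$ works for all of them. Averaging over subsets of size $s$ extends (b) to larger sides. □

**Theorem 5** *We have $\kappa_m(n)\gtrsim n^{(2m-3)/8+\varepsilon_m}$, where*
$$\varepsilon_m=0\quad(m\text{ odd}),\qquad\varepsilon_m=\frac1{80m(m+3)\binom m{m/2}}\quad(m\text{ even}).$$

*Proof* Put $\delta=2\varepsilon_m$, $a=\frac34-\delta$ and $\ell=\log n$. For odd $m$, take $G=N^m$, $q=\gamma=1$ and $\eta=0$. For even $m$, take $G,q,\gamma$ from Lemma 4 and $\eta=1/16$; in this case $\theta=5(m+3)\delta$.

Form $H$ by keeping each tuple of $G$ independently with probability $n^{a-m/2}/\gamma\le1$. By Chebyshev's inequality, with probability tending to one,
$$|H|\ge\tfrac14n^{m/2+a}.\tag{14}$$
The expected number $\mu$ of tuples of $H$ in a small box satisfies
$$\mu\le2n^a\min\{n^\eta v,\ v^{3/4}\}.\tag{15}$$
Indeed, $\mu\le n^av/\gamma\le n^{a+\eta}v$ always holds. If all $s_j\ge n^{1/4}$, then $\mu\le2n^av$. Otherwise $v\le n^{-1/4}$, so that $n^\eta\le v^{-1/4}$.

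Let $t$ be the number of tuples of $H$ in a small box. Call the box *overloaded* if every element of every side is used by one of these tuples and
$$t\ge\ell^2n^av^{1/m}.\tag{16}$$
Such a box has $s_j\le t$ for all $j$, and $t\ge\ell^2$. Call a side *long* if $s_j\ge t/\ell$.

*Step 1: with probability tending to one, every overloaded box has at least $m/2$ long sides.* Fix $t$, put $t_0=\min\{t,\sqrt n\}$, and fix sizes $s_j\le t_0$ that satisfy (16) and give $r<m/2$ long sides. A side can be chosen in at most $(\mathrm en/s_j)^{s_j}$ ways. This is at most $(\mathrm en/t_0)^t$ for a long side, and at most $\mathrm e^{2t}$ for any other side. A given box contains at least $t$ tuples with probability at most $(\mathrm e\mu/t)^t$. So the probability that an overloaded box with these parameters exists is at most $K^t$, where
$$K=C(n/t_0)^r\mu/t .$$

Case I: $r=0$. By (15) and (16), $K\le C\ell^{-2}v^{3/4-1/m}\le C\ell^{-2}$.

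Case II: $r\ge1$. Then $t\le\ell t_0$, and (16) gives $v^{1/m}\le t_0n^{-a}$. Using (15), (16) and $t_0\le\sqrt n$, we obtain
$$K\le C\ell^{-2}n^\eta(n/t_0)^r(t_0n^{-a})^{m-1}\le C\ell^{-2}\,n^{\eta+(m-1)\delta+(2r-m+1)/4}.$$
For odd $m$, we have $\eta=\delta=0$ and $2r\le m-1$. For even $m$, we have $\eta+(m-1)\delta\le1/4$ and $2r\le m-2$. In both cases $K\le C\ell^{-2}$.

The total failure probability is therefore at most $\sum_{t\ge1}t^m(C\ell^{-2})^t$, which tends to zero.

*Step 2: verification of (13).* Fix $H$ satisfying (14) and the conclusion of Step 1. Let $T$ have coefficients $1$ on $H$ and $0$ elsewhere, and let $M=\ell^2n^a$.

Consider a small box with $t\ge1$. Removing unused elements preserves $t$ and does not increase the right side of (13), so we may assume there are none. If the box is not overloaded, (13) follows from (12).

Suppose that it is overloaded. Choose $\lceil m/2\rceil$ long sides, and let $\Pi$ be the product of the sizes of the remaining sides. Then $\prod_js_j\ge\Pi(t/\ell)^{m/2}$. Substituting this in (16), and using the existence of a long side, we find
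$$\ell^3n^{1/2-2\delta}\Pi^{2/m}\le t\le\ell\sqrt n .\tag{17}$$
For odd $m$ this is impossible, since $\delta=0$.

For $m=2k$, (17) shows that $\Pi\le n^{m\delta}$ and that each long side has at least $n^{1/2-2\delta}$ elements. By Lemma 4(a), each chosen side $U_j$ meets at most $\Pi$ residue classes. One class therefore contains at least $n^{1/2-(m+2)\delta}$ of its elements. For large $n$, this gives
$$\Lambda_q(1_{U_j})\ge q^{1/4}n^{-(m+2)\delta}\ge n^{\delta}.$$
Each of the other $k$ sides has $\Lambda_n(1_{U_j})\ge n^{-1/(2m)}$. Thus
$$M\prod_j\Lambda(1_{U_j})\ge\ell^2n^{3/4-\delta}\,n^{k\delta}\,n^{-1/4}\ge\ell\sqrt n\ge t,$$
and (13) holds.

The tensor given by Lemma 3 is nonnegative. By (14), its length ratio is $\gtrsim n^{m/4-a/2}=n^{(2m-3)/8+\varepsilon_m}$. □

Theorems 2–5 prove (1) and (2).

## 4 Judging copositivity from the positive and negative parts

The quantity $\kappa_m(n)$ also determines when the two endpoints of $\Psi$ alone rule out copositivity.

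**Theorem 6** *The supremum of $\|[\mathcal D]_-\|_F/\|[\mathcal D]_+\|_F$ over nonzero copositive $\mathcal D\in\mathbb S^{[m,n]}$ equals $\sqrt{\kappa_m(n)^2-1}$. The supremum over strictly copositive tensors is the same.*

*Proof* Evaluating at the all-ones vector shows that a nonzero copositive $\mathcal D$ has $[\mathcal D]_+\ne0$. It suffices to prove that $\kappa_m(n)=\sup\|\mathcal D\|_F/\|[\mathcal D]_+\|_F$. Both sides are at least one.

Let $\mathcal A\ge0$, and let $\mathcal A+\mathcal D$ be a majorant of $\mathcal A$ with $\mathcal D\ne0$. Then
$$\|\mathcal A+\mathcal D\|_F^2\ge\|\mathcal A\|_F^2-2\|\mathcal A\|_F\|[\mathcal D]_-\|_F+\|\mathcal D\|_F^2\ge\|\mathcal A\|_F^2\,\frac{\|[\mathcal D]_+\|_F^2}{\|\mathcal D\|_F^2}.$$
So $\kappa_m(n)$ is at most the supremum.

Conversely, let $\mathcal D$ be copositive with $\mathcal A:=[\mathcal D]_-\ne0$, and put $u=\|\mathcal A\|_F^2/\|\mathcal D\|_F^2$. The majorant $\mathcal A+u\mathcal D$ has squared norm $(1-u)\|\mathcal A\|_F^2$, and $1-u=\|[\mathcal D]_+\|_F^2/\|\mathcal D\|_F^2$. This gives the reverse inequality.

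Adding a small positive multiple of the all-ones tensor proves the last assertion. □

**Corollary 1** *Every copositive $\mathcal D\in\mathbb S^{[m,n]}$ satisfies*
$$\|[\mathcal D]_-\|_F\lesssim n^{\frac{2m-3}8+\frac1{16m-8}}\|[\mathcal D]_+\|_F .$$
*For large $n$, there is a strictly copositive $\mathcal D\in\mathbb S^{[m,n]}$ with $\Psi(\mathcal D)=[-R,1]$ and $R\gtrsim n^{(2m-3)/8+\varepsilon_m}$.*

*Proof* Combine Theorem 6 with (2). □

Every Pareto Z-eigenvalue of this last tensor is positive, although almost all of $\Psi(\mathcal D)$ lies on the negative axis.

Estimate (1) also answers the tensor version of the angle problem of [6, 7], up to logarithmic factors.

**Corollary 2** *Let $\pi-\omega_m(n)$ be the largest Frobenius angle between two nonzero copositive tensors in $\mathbb S^{[m,n]}$. Then*
$$C^{-1}n^{-(m-1)/4}\le\omega_m(n)\lesssim n^{-(m-1)/4}.$$

*Proof* Let $\mathcal A,\mathcal B$ be copositive tensors of norm one at the largest angle. Then $\mathcal A+\mathcal B$ is a majorant of $\mathcal A$, and $0$ is a majorant of $-\mathcal A$. Hence
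$$\omega_m(n)\ge\|\mathcal A+\mathcal B\|_F\ge|\Gamma(\mathcal A)|\ge1/\tau_m(n).$$

Conversely, for large $n$, Theorem 4 gives $\mathcal A$ with $\|\mathcal A\|_F=1$ and $|\Gamma(\mathcal A)|\lesssim n^{-(m-1)/4}$. Let $\mathcal B_\pm$ be optimal majorants of $\pm\mathcal A$. The tensors $\mathcal B_+-\mathcal A$ and $\mathcal B_-+\mathcal A$ are copositive. They make angles of at most $\arcsin|\Gamma(\mathcal A)|$ with $-\mathcal A$ and $\mathcal A$, respectively. Thus $\omega_m(n)\le2\arcsin|\Gamma(\mathcal A)|$. □

## 5 Conclusion

For symmetric tensors of fixed order $m\ge3$, optimal majorants shorten the Frobenius-norm interval of [2] by a factor of at most $Cn^{(m-1)/4}$, and random sign tensors attain this up to logarithmic factors. For nonnegative tensors, and equivalently for the imbalance between the negative and positive parts of a copositive tensor, the exponent lies between $(2m-3)/8$ and $(2m-3)/8+1/(16m-8)$. We have not determined it exactly. Theorem 5 shows that $(2m-3)/8$ is not the answer for any even $m\ge4$. The first open case is $m=3$, where the exponent lies between $3/8$ and $2/5$.
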